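# A Short Proof of the Optimality Conditions for Extreme-Case Distorted Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tail-weighted payoff is often evaluated against all distributions with a given mean and variance. Li, Peng, Shao, and Teo (2026) obtained first-order conditions for the extremal quantile function when the utility is only locally Lipschitz and the distortion may have atoms. We give a short, self-contained proof of these conditions under the same hypotheses. Restoring the mean and variance of a perturbed quantile function preserves its monotonicity, so every monotone perturbation yields an explicit feasible curve. One application of the Hahn–Banach theorem then produces the subgradient, and both moment multipliers are given by formulas. The proof needs no nonsmooth multiplier rule, no tangent-cone computation, and no measurable selection theorem. It treats distortions with and without atoms together.

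## 1. Introduction

Robust pricing, inventory, and capacity models often require the extreme value of a nonlinear, tail-weighted payoff when only two moments of the uncertain input are trusted. In terms of the quantile function $q$ of that input, the task is

$$
\inf_q\ \text{or}\ \sup_q\ \ \Psi(q):=\int U(q(u))\,\mathrm d\varphi(u)
\quad\text{s.t.}\quad \int_0^1 q\,\mathrm du=\mu,\quad \int_0^1 q^2\,\mathrm du=\mu^2+\sigma^2,\quad q\text{ nondecreasing}. \tag{1}
$$

Here $U$ is a utility, $\varphi$ is a distortion, and $\Psi$ is the distorted utility (DU). The main result of Li et al. (2026), stated in their Theorems 1 and 2, is a Karush–Kuhn–Tucker system for local minimizers of (1).

The objective is nonsmooth, and the feasible set is nonconvex and infinite-dimensional, so general variational analysis seems to be called for. However, the two moment equations only fix location and scale, and monotonicity is invariant under changes of both. We use this invariance to prove the result directly.

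**Literature review.** Our argument draws on two lines of work. The first is optimization over quantile functions. For linear $U$, mean–variance bounds follow from projecting onto the monotone cone and normalizing (Moriguti 1953, Rychlik 2001). For concave $U$, complementarity between a cumulative multiplier and the increments of the quantile appears in Xia and Zhou (2016) and, under a variance bound, in Chen and Xu (2026). Gao et al. (2026) derive normal-cone conditions for spectral risk over convex ambiguity sets. These results rely on linearity or concavity of the objective.

The closest work is Li et al. (2026), who remove that restriction by means of Clarke's multiplier rule. Remark 3 of their revised version notes that the cone contains $q^*\pm1$, $0$, and $2q^*$, where $q^*$ is the optimizer, and that this makes the objective multiplier positive. We use the same invariance to dispense with the multiplier rule itself. Table 1 compares the two routes.

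| Step | Li et al. (2026) | This paper |
|---|---|---|
| Moment constraints | Tangent and normal cones of the moment set | One explicit curve |
| Existence of multipliers | Clarke's multiplier rule over a closed cone | Hahn–Banach theorem |
| Positive objective multiplier | Separate argument | Does not arise |
| Pointwise slopes | Interchange of $\limsup$ and integral | The same, for indicator directions |
| Complementarity | Description of the polar and normal cones | Three families of test functions |

*Table 1. The middle column follows the account in the main text of the two versions of Li et al. (2026). We have not consulted their online appendices.*

The second line is classical analysis, from which we borrow four devices, each proved below in the form needed.

- A convex cone meets a sphere in a geodesically convex set (see Ferreira et al. 2013).
- The infimum in our Hahn–Banach step is the device associated with the theorem of Mazur and Orlicz (1953).
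- Lemma 1 is a scalar case of the Aubin–Clarke theorem (Clarke 1990, Section 2.7), and its proof by Fatou's lemma is standard (see Chang 1981).
- Proposition 1 adapts the fact that an isotonic regression residual is orthogonal to functions of the fit (Barlow et al. 1972).

**Contributions.** The optimality conditions are due to Li et al. (2026). This paper adds two things.

(1) *An elementary proof.* We prove both of their theorems by one argument. It uses only the Hahn–Banach and Riesz theorems and basic Lebesgue integration.

(2) *Explicit conclusions.* The argument gives formulas for the multipliers and a pointwise form of complementarity. It also shows that monotonicity of $U$ matters at exactly one step, which concerns atoms.

Section 2 fixes notation, Section 3 states the results, Section 4 gives an example, and Section 5 concludes. Appendix A contains all proofs.

## 2. Problem Statement

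**Definition 1 (DU).** Let
$$\mathrm d\varphi=w\,\mathrm du+\sum_{j=1}^J m_j\delta_{t_j},$$
where $0\le w\in L^\infty(0,1)$, $J\ge0$ is finite, $m_j>0$, and the $t_j\in(0,1]$ are distinct. On $I:=(0,1)\cup\{t_1,\dots,t_J\}$, put $\mathrm d\nu:=\mathrm du+\sum_j\delta_{t_j}$. Let $\mathcal H:=L^2(I,\nu)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Set $(\rho_\varphi,\rho_0):=(w,1)$ off the atoms and $(\rho_\varphi,\rho_0):=(m_j,0)$ at $t_j$. For $q\in\mathcal H$, write
$$
\Psi(q):=\int_I\rho_\varphi\,U(q)\,\mathrm d\nu,\qquad \mathsf E[q]:=\int_0^1q\,\mathrm du=\int_I\rho_0\,q\,\mathrm d\nu .
$$

The absolutely continuous case is $J=0$. There $\mathcal H=L^2(0,1)$, $\rho_\varphi=\varphi'$, and $\rho_0=1$.

**Definition 2 (Constraints).** The convex cone $\mathsf K$ consists of the elements of $\mathcal H$ with a nondecreasing representative $I\to\mathbb R$. We always use such a representative. The moment set, and the normal cone at $q\in\mathsf K$, are
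$$
\mathsf M:=\{q\in\mathcal H:\mathsf E[q]=\mu,\ \mathsf E[q^2]=\mu^2+\sigma^2\},\qquad
N_{\mathsf K}(q):=\{z\in\mathcal H:\langle z,V-q\rangle\le0\ \ \forall V\in\mathsf K\}.
$$

Local optimality refers to the norm of $\mathcal H$. For $z\in\mathcal H$, let $\mathcal Jz(t):=\int_{(0,t]}z\,\mathrm d\nu$, so that $\mathcal Jz(t-)=\int_{(0,t)}z\,\mathrm d\nu$.

**Definition 3 (Clarke 1990).** For a locally Lipschitz function $f$ on a real Hilbert space,
$$
f^\circ(x;h):=\limsup_{y\to x,\ s\downarrow0}\frac{f(y+sh)-f(y)}{s},\qquad
\partial f(x):=\{g:\langle g,h\rangle\le f^\circ(x;h)\ \ \forall h\}.
$$

We need only immediate consequences of this definition. The map $f^\circ(x;\cdot)$ is positively homogeneous and bounded by $L\|\cdot\|$, where $L$ is a local Lipschitz constant. It is subadditive, as one sees by splitting the increment from $y$ to $y+s(h+k)$ at $y+sk$. On $\mathbb R$, therefore, $\partial U(x)$ is the nonempty interval $[-U^\circ(x;-1),\,U^\circ(x;1)]$. As upper limits, the functions $U^\circ(\cdot\,;\pm1)$ are upper semicontinuous, hence Borel.

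## 3. Main Results

The following hypotheses of Li et al. (2026) are in force throughout.

**Assumption 1.** $U:\mathbb R\to\mathbb R$ is locally Lipschitz.

**Assumption 2.** For some $a,b\ge0$, we have $|\zeta|\le a+b|x|$ whenever $\zeta\in\partial U(x)$.

**Assumption 3.** $\sigma>0$.

Assumption 3 is equivalent to their linear independence constraint qualification. Their original version also takes $U$ to be increasing. We invoke monotonicity only where stated.

The theorems follow from three independent facts. The first concerns the cone. For $q\in\mathsf K$, call $t\in(0,1)$ a *right increase point* if $q(u)>q(t)$ for all $u>t$. Call it a *left increase point* if $q(u)<q(t)$ for all $u<t$.

**Proposition 1 (Normal vectors to $\mathsf K$).** *Let $q\in\mathsf K$ and $z\in N_{\mathsf K}(q)$. Then $\mathcal Jz\ge0$ on $[0,1]$ and $\mathcal Jz(1)=0$. Moreover,*
$$
\mathcal Jz(t)=0\ \text{ at right increase points of }q,\qquad \mathcal Jz(t-)=0\ \text{ at left increase points of }q. \tag{2}
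$$

The second fact is the central step. It handles the moment constraints for any locally Lipschitz objective.

**Proposition 2 (Explicit multipliers).** *Let $F:\mathcal H\to\mathbb R$ be locally Lipschitz, and let $q^*$ be a local minimizer of $F$ over $\mathsf K\cap\mathsf M$. Then there is $g\in\partial F(q^*)$ such that, with*
$$
\lambda_2:=-\frac{\langle g,q^*-\mu\rangle}{2\sigma^2},\qquad \lambda_1:=-\langle g,1\rangle-2\mu\lambda_2, \tag{3}
$$
*the element $z^*:=-g-(\lambda_1+2\lambda_2q^*)\rho_0$ belongs to $N_{\mathsf K}(q^*)$.*

The third fact identifies $g$ when $F=\Psi$.

**Lemma 1 (Subgradients of $\Psi$).** *The functional $\Psi$ is finite and locally Lipschitz on $\mathcal H$. Every $g\in\partial\Psi(q)$ equals $\rho_\varphi\xi$ for some measurable $\xi$ with $\xi(u)\in\partial U(q(u))$ for $\nu$-a.e. $u$.*

### 3.1. Absolutely continuous distortions

Combining these facts gives Theorem 1 of Li et al. (2026).

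**Theorem 1 (Minimization).** *Let $J=0$, and let $q^*$ be a local minimizer of $\Psi$ over $\mathsf K\cap\mathsf M$.*

*(a) There are $\lambda_1,\lambda_2\in\mathbb R$ and $z^*\in N_{\mathsf K}(q^*)$ such that $0\in\partial\Psi(q^*)+\lambda_1+2\lambda_2q^*+z^*$ and*
$$
\mathcal Jz^*\ge0\ \text{ on }[0,1],\qquad \mathcal Jz^*(1)=0,\qquad \int_0^1\mathcal Jz^*(t)\,\mathrm dq^*(t)=0. \tag{4}
$$

*(b) With the same $\lambda_1,\lambda_2,z^*$, some measurable selector $\xi(\cdot)\in\partial U(q^*(\cdot))$ satisfies $0=\varphi'\xi+\lambda_1+2\lambda_2q^*+z^*$.*

*(c) If $q^*$ is (a.e.) strictly increasing on an open interval, then $-\lambda_1-2\lambda_2q^*(u)\in\varphi'(u)\,\partial U(q^*(u))$ for a.e. $u$ in that interval.*

Theorem 1 does not require $U$ to be monotone, so it also applies to $-U$.

**Corollary 1 (Maximization).** *If $J=0$ and $q^*$ is a local maximizer, then (4) and parts (b) and (c) hold for some $\lambda_1,\lambda_2$ and $z^*\in N_{\mathsf K}(q^*)$, with $-\varphi'$ in place of $\varphi'$.*

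### 3.2. General distortions

Atoms require no new construction. The next statement contains Theorem 2 of Li et al. (2026).

**Theorem 2 (General DU).** *Let $q^*$ be a local minimizer of $\Psi$ over $\mathsf K\cap\mathsf M$. There are $\lambda_1,\lambda_2\in\mathbb R$, an element $z^*\in N_{\mathsf K}(q^*)$, and a measurable $\xi$ with $\xi(u)\in\partial U(q^*(u))$ Lebesgue-a.e. and at every $t_j$, such that*
$$
0=\rho_\varphi\xi+(\lambda_1+2\lambda_2q^*)\rho_0+z^*\quad\text{in }\mathcal H. \tag{5}
$$
*Equivalently, every $V\in\mathsf K$ satisfies*
$$
\int_0^1(w\xi+\lambda_1+2\lambda_2q^*)(V-q^*)\,\mathrm du+\sum_{j=1}^Jm_j\,\xi(t_j)\big(V(t_j)-q^*(t_j)\big)\ge0. \tag{6}
$$
*Here $g:=\rho_\varphi\xi$ belongs to $\partial\Psi(q^*)$, the multipliers are given by (3), and $z^*$ satisfies the conclusions of Proposition 1. If $U$ is nondecreasing or $J=0$, then $\mathcal Jz^*$ vanishes at every left or right increase point of $q^*$, and (4) holds.*

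## 4. A Closed-Form Example

The following example illustrates (3). It also shows that monotonicity cannot be dropped from the last sentence of Theorem 2.

Take $\mu=0$, $\sigma=1$, $\mathrm d\varphi=\delta_{1/2}$, and $U(x)=-x$. By the Cauchy–Schwarz inequality, every feasible $q$ satisfies
$$
q(\tfrac12)\le2\int_{1/2}^1q\,\mathrm du=\int_{1/2}^1q\,\mathrm du-\int_0^{1/2}q\,\mathrm du\le1 .
$$
Hence the function $q^*$ equal to $-1$ on $(0,\tfrac12)$ and to $1$ on $[\tfrac12,1)$ is a minimizer.

The only subgradient is $g=-\mathbf 1_{\{1/2\}}$, and (3) gives $\lambda_1=1$ and $\lambda_2=\tfrac12$. These values are forced, because every normal vector is orthogonal to $1$ and $q^*$. Thus $z^*=\mathbf 1_{\{1/2\}}-2\cdot\mathbf 1_{(1/2,1)}$. We have $\mathcal Jz^*(\tfrac12-)=0$, as (2) requires, but $\int\mathcal Jz^*\,\mathrm dq^*=2$. For a general utility and an atomic distortion, complementarity must therefore be read in the one-sided form (2).

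## 5. Conclusion

The optimality conditions for extreme-case DU follow from the location–scale invariance of monotonicity and the Hahn–Banach theorem. The proof of Proposition 2 applies unchanged to any convex cone that contains the constants, closed or not, so it also covers shape restrictions of that form. The explicit curve is specific to the first two moments. We do not treat the separate higher-moment extension in Li et al. (2026).

## Appendix A. Proofs

### A.1. Proof of Proposition 1

Testing $\langle z,V-q\rangle\le0$ with $V=q\pm1$ gives $\mathcal Jz(1)=0$. Testing with $V=q-\mathbf 1_{(0,t]}$ gives $\mathcal Jz(t)\ge0$.

Both functions $q\pm(q-x)_+$ lie in $\mathsf K$, so $\langle z,(q-x)_+\rangle=0$ for every $x\in\mathbb R$. Take right and left derivatives in $x$, using dominated convergence with bound $|z|$. This shows that $z$ has zero $\nu$-integral over $\{q>x\}$ and over $\{q\ge x\}$, and hence over their complements.

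Now put $x=q(t)$. At a right increase point $\{q\le x\}=(0,t]$, and at a left increase point $\{q<x\}=(0,t)$. This proves (2). ∎

### A.2. Proof of Proposition 2

Put $p:=F^\circ(q^*;\cdot)$ and $e:=(q^*-\mu)/\sigma\in\mathsf K$, so that $\mathsf E[e]=0$ and $\mathsf E[e^2]=1$. Define a linear map on $\mathcal H$ by
$$PV:=V-\mathsf E[V]-\mathsf E[eV]\,e .$$
It annihilates $1$ and $e$, so $Pq^*=0$.

*Step 1: a feasible curve.* Let $V\in\mathsf K$ and $h:=PV$. Then $\mathsf E[h]=\mathsf E[eh]=0$. For small $s>0$, the function
$$e+sh=(1-s\,\mathsf E[eV])\,e+sV-s\,\mathsf E[V]$$
is nondecreasing, with mean $0$ and second moment $1+s^2\mathsf E[h^2]$. Therefore
$$
q_s:=\mu+\sigma\,\frac{e+sh}{\sqrt{1+s^2\mathsf E[h^2]}}\in\mathsf K\cap\mathsf M,\qquad \|q_s-q^*-s\sigma h\|=O(s^2).
$$
Local minimality and the Lipschitz property give
$$0\le F(q_s)-F(q^*)=F(q^*+s\sigma h)-F(q^*)+O(s^2).$$
Dividing by $s\sigma$ and letting $s\downarrow0$, we obtain $p(PV)\ge0$ for every $V\in\mathsf K$.

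*Step 2: a subgradient.* For $x\in\mathcal H$, let $\tilde p(x):=\inf_{V\in\mathsf K}p(x+PV)$. Since $0\le p(PV)\le p(x+PV)+p(-x)$ and $0\in\mathsf K$, we have
$$-p(-x)\le\tilde p(x)\le p(x)\le L\|x\|.$$
Thus $\tilde p$ is finite. It is sublinear because $p$ is sublinear and $\mathsf K$ is a convex cone.

By the Hahn–Banach theorem, a finite sublinear functional dominates some linear functional. Here the latter is bounded by $L\|\cdot\|$, so it equals $\langle g,\cdot\rangle$ for some $g\in\mathcal H$. From $\tilde p\le p$ we get $g\in\partial F(q^*)$. From $\tilde p(-PV)\le p(0)=0$ we get $\langle g,PV\rangle\ge0$ for all $V\in\mathsf K$.

*Step 3: the multipliers.* Formula (3) says that $\lambda_1+2\lambda_2q^*=-\langle g,1\rangle-\langle g,e\rangle e$. Hence, for every $V\in\mathcal H$,
$$
\langle z^*,V\rangle=-\langle g,V\rangle+\langle g,1\rangle\,\mathsf E[V]+\langle g,e\rangle\,\mathsf E[eV]=-\langle g,PV\rangle .
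$$
Since $Pq^*=0$, it follows that $\langle z^*,V-q^*\rangle=-\langle g,PV\rangle\le0$ for all $V\in\mathsf K$. ∎

### A.3. Proof of Lemma 1

The function $U$ is locally absolutely continuous, and $U'(x)\in\partial U(x)$ wherever the derivative exists. Assumption 2 therefore gives
$$|U(x)-U(y)|\le\big(a+b\max\{|x|,|y|\}\big)\,|x-y|. \tag{7}$$
Since $\rho_\varphi$ is bounded and $\nu$ is finite, (7) and the Cauchy–Schwarz inequality show that $\Psi$ is finite and Lipschitz on bounded sets.

Let $g\in\partial\Psi(q)$, let $A\subseteq I$ be measurable, and let $\varepsilon\in\{-1,1\}$. Choose $y_n\to q$ in $\mathcal H$ and $1\ge s_n\downarrow0$ that realize the upper limit $\Psi^\circ(q;\varepsilon\mathbf 1_A)$. Pass to a subsequence with $\sum_n\|y_n-q\|<\infty$. Then $y_n\to q$ $\nu$-a.e., and $|y_n|\le Y:=|q|+\sum_k|y_k-q|\in\mathcal H$.

By (7), the quotients below are bounded in absolute value by the integrable function $a+b(Y+1)$. Fatou's lemma gives
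$$
\varepsilon\int_Ag\,\mathrm d\nu\le\lim_n\int_A\rho_\varphi\,\frac{U(y_n+s_n\varepsilon)-U(y_n)}{s_n}\,\mathrm d\nu\le\int_A\rho_\varphi\,U^\circ(q;\varepsilon)\,\mathrm d\nu .
$$
As $A$ is arbitrary, $-\rho_\varphi U^\circ(q;-1)\le g\le\rho_\varphi U^\circ(q;1)$ holds $\nu$-a.e. Take $\xi:=g/\rho_\varphi$ where $\rho_\varphi>0$, and $\xi:=U^\circ(q;1)$ elsewhere. ∎

### A.4. Proofs of Theorems 1 and 2 and Corollary 1

*Theorem 2.* Apply Proposition 2 to $F=\Psi$, and write $g=\rho_\varphi\xi$ by Lemma 1. This gives (3) and (5). The selector property holds at each $t_j$ because $\nu(\{t_j\})=1$. Inequality (6) is the statement $\langle-z^*,V-q^*\rangle\ge0$ written out, and Proposition 1 applies to $z^*$.

By (5), the only possible jumps of $\mathcal Jz^*$ are $z^*(t_j)=-m_j\xi(t_j)$. If $U$ is nondecreasing, then $\xi(t_j)\ge-U^\circ(q^*(t_j);-1)\ge0$. In that case, and trivially when $J=0$,
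$$0\le\mathcal Jz^*(t)\le\mathcal Jz^*(t-)\qquad\text{for all }t\in(0,1).$$
So (2) shows that $\mathcal Jz^*$ vanishes at all increase points. It also vanishes at $0$ and $1$. Every other point has a neighborhood on which $q^*$ is constant, so those points form a $\mathrm dq^*$-null set. This proves (4).

*Theorem 1.* Parts (a) and (b) are Theorem 2 with $J=0$. In (c), the nondecreasing representative of $q^*$ is constant on no subinterval of the given interval, so every point of that interval is an increase point. Hence $\mathcal Jz^*\equiv0$ there, and differentiation gives $z^*=0$ a.e. there. Now apply (b).

*Corollary 1.* The substitution $y\mapsto y+sh$ in Definition 3 gives $(-U)^\circ(x;h)=U^\circ(x;-h)$, so $\partial(-U)=-\partial U$. Apply Theorem 1 to $-U$. ∎

**Remark A.1.** For $J=0$, Li et al. (2026) also record that (4) characterizes $N_{\mathsf K}(q^*)$. The argument above shows that every normal vector satisfies (4). The converse is not needed for the theorems, but it is short.

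Let $z$ satisfy (4), let $V\in\mathsf K$, and let $c$ be a continuity point of $V$. For a.e. $u$,
$$V(u)-V(c)=\int\big(\mathbf 1_{\{t<u\}}-\mathbf 1_{\{t<c\}}\big)\,\mathrm dV(t),$$
and the integrand has one sign for each $u$. Since $\int|z|\,|V-V(c)|\,\mathrm du<\infty$ and $\mathcal Jz(1)=0$, Fubini's theorem gives $\langle z,V\rangle=-\int\mathcal Jz\,\mathrm dV$. By (4), this is nonpositive, and it is zero for $V=q^*$. Hence $z\in N_{\mathsf K}(q^*)$.
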